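Claude

*Autonomous unpublished manuscript*

UDC 62-506.1 CYBERNETICS AND CONTROL THEORY

# ON ADAPTIVE SYSTEMS WITH HIDDEN COORDINATES

**Abstract.** We study unknown real-analytic systems in discrete time whose state stays in a compact set and is not measured. Each target concerns the next sensor reading, and we assume that a fully informed controller could meet it with margin $\varepsilon$. We construct one controller that, in every such system with $d$ state coordinates and $q$ controls, misses only $O(\log^{d+q+1}(1/\varepsilon))$ targets over infinite time. It tolerates disturbances bounded by a power of $\varepsilon$; this power and the implied constant depend on the system. With at least $q$ sensors, the exponent cannot be lowered below $d+q$. Among Denjoy–Carleman classes closed under differentiation, finitely many misses can be guaranteed exactly in the quasianalytic ones. For analytic systems, box-shaped targets and known $\varepsilon$, a randomized controller needs only polylogarithmically many misses and operations per step, with probability at least $1-\varepsilon$.

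In Yakubovich's terminology [1], a robot is intelligent in a class of problems if, in each of them, it violates its target condition only finitely often. He built such robots by solving an infinite system of linear inequalities with a finitely convergent algorithm [2]. His construction needs a target condition that is linear in suitable controls. Above all, it needs a successful control to be a function of what the robot sees at the present moment.

Here we ask what is possible when the environment has hidden coordinates. Their number and law of motion are unknown, and they may move chaotically and react to the robot. We show that, for one-step targets attainable with a margin, analyticity and compactness can replace both assumptions. No observability, stability or genericity of the environment is required. Yakubovich's theorem, which uses only first derivatives, is not a special case of ours; with hidden coordinates even infinite smoothness is insufficient.

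(The closest guarantee known to us is the finite mistake bound of [3]. There the state is measured, and a compact parametrization of the uncertainty and a robust controller for each parameter are given. For prediction in nonexpansive systems with hidden state, see [4]; for identification with measured state and known analytic features, see [5]. Lemma 1 below is a version of the universal input theorems of Sontag and Sussmann [6, 7]. Such inputs are used to stabilize known systems in [8]. Elimination of hypotheses by majority comes from [9], and switching through a list of controllers from [10].)

**1°.** Time takes the values $t=0,1,2,\dots$. Logarithms are to base 2, $|\cdot|$ is the maximum norm, and $B(y,\rho)$ is the closed ball in this norm. The robot has $q\ge1$ controls and $n\ge1$ sensors. Put $U=[0,1]^q$, and let $\tilde U$ be an open cube containing $U$.

An *environment* consists of a $d$-dimensional submanifold $M\subset\mathbb R^N$, a compact set $K\subset M$, and maps
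$$f:M\times\tilde U\to M,\qquad h:M\times\tilde U\to\mathbb R^n,\qquad f(K\times U)\subset K .$$
It is *analytic* if $M,f,h$ are real-analytic. A *process* with disturbance level $\eta$ has states $z_t\in K$, controls $u_t\in U$ and readings $\sigma_{t+1}$ such that
$$|z_{t+1}-f(z_t,u_t)|\le\eta,\qquad |\sigma_{t+1}-h(z_t,u_t)|\le\eta .$$

Before choosing $u_t$, the robot is shown a *target* $G_t\subset\mathbb R^n$. It *fails* if $\sigma_{t+1}\notin G_t$, and it is told when this happens. The choice $G_t=\mathbb R^n$ switches the target condition off. The process has *margin* $\varepsilon$ if
$$\text{for every } t \text{ there is } u\in U \text{ with } B(h(z_t,u),\varepsilon)\subset G_t. \tag{1}$$
The initial state, the disturbances and the targets may be chosen by an adversary who knows the past.

A *robot* is a rule for choosing $u_t$ from the targets and readings received so far. It is *intelligent* in a class of environments if it fails finitely often in every undisturbed process with positive margin in that class. The memory of our robots consists of a tactic, which eventually stops changing, a cyclic counter, and a delay line holding the last few controls and readings.\*

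**2°. The "eye–hand" robot with an unknown arm and eye.** The hand moves to the point
$$\zeta(u)=l e^{2\pi i u^1}+l'e^{2\pi i(u^1+u^2)},$$
where the lengths $l,l'$ are unknown. The quarry has an internal state $x$ on a compact analytic manifold. It sees the hand and moves by an unknown analytic law $x_{t+1}=S(x_t,\zeta_t)$. Its position $\Pi(x)$ depends analytically on $x$ and lies within reach of the hand.

The eye is an unknown analytic map $E:\mathbb C\to\mathbb R^2$, and the robot sees only the discrepancy $\sigma_{t+1}=E(\zeta(u_t))-E(\Pi(x_{t+1}))$. With $z=(x,\zeta)$ this is an analytic environment, and the target $B(0,\varepsilon)$ has margin $\varepsilon$. It is an analytic variant of the example in [1], with the state of the quarry now hidden.

**3°. A robot that can blind itself.** Let $z\in\mathbb R/\mathbb Z$, $f(z,u)=2z$ and $h(z,u)=(u^1,\ u^1\cos^2\pi z-u^2)$. Let the targets be $\varepsilon$-balls centred at $(0,0)$ or $(1,0)$.

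The ideal control for the first target is $u=0$, and it reveals nothing about $z$. After a long run of this control, arbitrarily small disturbances make $z$ unpredictable, and the second target can be missed. So the robot must give up a little accuracy in order to keep seeing, without knowing which controls blind it.

**4°.** We now turn to arbitrary analytic environments.

**Theorem 1.** *For given $q$ and $n$ there is a deterministic robot with the following property. For every analytic environment there is a constant $C$ such that, for every $0<\varepsilon\le1/2$ and every process with margin $\varepsilon$ and $\eta\le\varepsilon^C$, the robot fails at most*
$$C\log^{d+q+1}(1/\varepsilon)$$
*times.*

The robot is told neither the environment, nor $d$, nor $\varepsilon$. The proof occupies Secs. 5° and 6°. It uses three groups of known facts.

(I). On an analytic manifold, or one of a quasianalytic class as in Sec. 8°, a decreasing sequence of zero sets of functions of the class stabilizes on each compact set [11, Theorem 6.1]. Hence any family of such functions has a finite subfamily with the same common zeros on a given compact set.

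(II). Bounded subanalytic sets are preserved by Boolean operations, closure and projection, and admit subanalytic selections. A subanalytic function is continuous off a closed subanalytic null set. The $\rho$-neighbourhood of a bounded subanalytic null set has volume $O(\rho)$. If $\varphi,\chi$ are continuous subanalytic functions on a compact set and $\varphi=0$ implies $\chi=0$, then $|\chi|\le C|\varphi|^\alpha$ for some $\alpha>0$ (Łojasiewicz). For these facts see [12].

(III). Let $\mathcal H_k(l)$ consist of the real functions on $[0,1]^l$ that extend holomorphically to the complex $1/k$-neighbourhood of the cube, with modulus at most $k$. With constants depending only on $k$ and $l$, the following hold.

- The functions are Lipschitz, and polynomials of degree $O(\log(1/\delta))$ approximate them within $\delta$.
- The class contains a uniform $\delta$-net with $\exp O(\log^{l+1}(1/\delta))$ elements [13].
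- If a function of the class has modulus at most $\rho\le1$ on a set of measure $1/2$, then its modulus is at most $C\rho^\beta$ on the whole cube, where $\beta>0$ [14].

**5°.** Let $Z\subset M$ be compact. Consider two sequences $(z_i)$, $(z_i')\in Z^{m+1}$ and a *word* $w=(w_0,\dots,w_{m-1})\in U^m$. Their *discrepancy* is
$$\Delta=\max_{0\le i<m}\big\{|z_{i+1}-f(z_i,w_i)|,\ |z'_{i+1}-f(z'_i,w_i)|,\ |h(z_i,w_i)-h(z_i',w_i)|\big\}.$$
Call $w$ *singular* if two such sequences have $\Delta=0$ and yet $h(z_m,u)\ne h(z'_m,u)$ for some $u\in U$.

**Lemma 1.** *If the environment is analytic, or of a quasianalytic class, then for some $m$ the singular words have measure zero.*

**Proof.** Apply a word $v\in\tilde U^r$ to both states of a pair $p\in M^2$. Let $\Phi_r(p,v)$ be the sum of squares of the differences between the resulting values of $h$ over the $r$ steps. Let $E$ be the set of pairs for which all the functions $\Phi_r(p,\cdot)$ vanish identically. Every control takes $E$ into $E$. By (I), there is an $r$ such that $\Phi_r(p,\cdot)\not\equiv0$ for every $p\in Z^2\setminus E$.

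Put $m=(2d+1)r$ and cut $w$ into blocks $v_0,\dots,v_{2d}$ of length $r$. Let $p_j$ be the pair reached from $p$ after $j$ blocks, and put $\chi_j(p,w)=\Phi_r(p_j,v_j)$.

Suppose $w$ is singular, and let $p=(z_0,z_0')$ be the initial pair of the sequences that show this. The final pair is not in $E$, so all $p_j$ lie in $Z^2\setminus E$. Thus $\chi_j$ vanishes at $(p,w)$, but not identically in $v_j$. Its zero in $v_j$ therefore has finite order. Hence some partial derivative $\chi_j'$ of $\chi_j$ in the variables $v_j$, possibly of order zero, vanishes at $(p,w)$ and has nonzero gradient in $v_j$ there.

Since $\chi'_j$ does not depend on the later blocks, the differentials of $\chi_0',\dots,\chi_{2d}'$ are independent. So $(p,w)$ lies on one of countably many smooth submanifolds of $M^2\times\tilde U^m$ of dimension $2d+qm-(2d+1)<qm$. Their projections to $\tilde U^m$ are null. ∎

Now let the environment be analytic. Cover $K$ by the images of finitely many maps $[0,1]^d\to M$ analytic near the cube, and let $Z$ be the union of these images. Repeating maps if necessary, we regard them as one map $\psi$ on a disjoint union $X$ of $k$ cubes. We take $k$ so large that, on each cube, all components of $\psi$, $f(\psi,\cdot)$ and $h(\psi,\cdot)$ belong to $\mathcal H_k$.

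Take $m$ from Lemma 1. Let $\Sigma$ be the closure of the set of singular words together with the boundary of $U^m$. It is a subanalytic null set, and Łojasiewicz's inequality gives
$$\operatorname{dist}(w,\Sigma)\,|h(z_m,u)-h(z_m',u)|\le C\Delta^\alpha .$$
Consequently there is an integer $b\ge3$ such that, for all $0<\lambda\le1/2$, $\delta=\lambda^b$ and $u\in U$,
$$\Delta\le8\delta,\quad \operatorname{dist}(w,\Sigma)\ge\lambda^{qm+1}\quad\Longrightarrow\quad |h(z_m,u)-h(z'_m,u)|\le\lambda/2. \tag{2}$$

To keep away from $\Sigma$ for all time, we confine the controls to periodically changing lattices. Let $1/\lambda$ be an integer. A *shift* $a=(a_0,\dots,a_m)\in[0,\lambda)^{q(m+1)}$ defines the lattices
$$\Lambda_i=(a_i+\lambda\mathbb Z^q)\cap[0,1)^q,\qquad \Lambda_{i+m+1}=\Lambda_i .$$
If $u_t\in\Lambda_t$ for all $t$, then any $m$ consecutive controls form a *lattice word*, that is, an element of some $\Lambda_i\times\dots\times\Lambda_{i+m-1}$.

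For a uniformly random shift and a measurable set $S\subset U^m$,
$$\Pr\{\text{some lattice word lies in }S\}\le(m+1)\lambda^{-qm}\operatorname{vol}S, \tag{3}$$
since the right side bounds the expected number of such words. In particular, by (II),
$$\Pr\{\text{some lattice word lies within }2\lambda^{qm+1}\text{ of }\Sigma\}\le C\lambda. \tag{4}$$

**6°.** For an integer $D\ge1$ put
$$\varepsilon=2^{-D},\qquad\lambda=\varepsilon^s,\qquad\delta=\lambda^b,$$
where $s$ is a large integer independent of $D$. Since $\varepsilon\le1/2$, increasing $s$ absorbs any constant. The next lemma says that some control either succeeds or refutes many hypotheses.

**Lemma 2.** *Let $s$ be large in terms of $k$ and $q$, let $\Lambda$ be one of the lattices, and let $G\subset\mathbb R^n$. Let $g_1,\dots,g_J:U\to\mathbb R^n$ have components in $\mathcal H_k(q)$, and suppose that each $g_i$ has a point $u$ with $B(g_i(u),\varepsilon/2)\subset G$. Then there is $u\in\Lambda$ such that, for every $y\notin G$, at most $0.9J$ of the maps satisfy $|g_i(u)-y|\le3\lambda$.*

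**Proof.** Say that $i,j$ *agree* at $u$ if $|g_i(u)-g_j(u)|\le6\lambda$. Suppose that at some $u\in\Lambda$ at most $3/4$ of the ordered pairs agree. Then this $u$ works for every $y$, because $\sqrt{3/4}<0.9$.

Otherwise, by averaging, some $i$ agrees with $j$ at $u$ for more than $3/4$ of the pairs $(j,u)$. So at least half of the indices $j$ agree with $i$ on at least half of $\Lambda$. For these $j$ we have $|g_i-g_j|\le C\lambda$ on half of $U$. By (III), $|g_i-g_j|\le C\lambda^\beta$ on all of $U$.

Take $u'$ with $B(g_i(u'),\varepsilon/2)\subset G$, and take $u\in\Lambda$ within $\lambda$ of $u'$. For $y\notin G$ and the same indices $j$,
$$|g_j(u)-y|>\varepsilon/2-C\lambda^\beta-C\lambda>3\lambda .\qquad∎$$

**Proof of Theorem 1.** We first construct a robot that is given $D$ and the integers $d,N,k,m,s,b$. Assume that the margin is at least $\varepsilon=2^{-D}$ and that $\eta\le\delta$.

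*Models.* Fix $\delta$-nets in $\mathcal H_k(d)$ and $\mathcal H_k(d+q)$. A *model* is a triple of maps
$$\Psi:X\to\mathbb R^N,\qquad F:X\times U\to\mathbb R^N,\qquad H:X\times U\to\mathbb R^n$$
whose components on each cube belong to these nets. There are $\exp O(D^{d+q+1})$ models.

A *record* $(w,y)$ consists of $m$ consecutive controls and the readings that followed them. Suppose that points $x_0,\dots,x_m\in X$ satisfy
$$|F(x_i,w_i)-\Psi(x_{i+1})|\le3\delta,\qquad |H(x_i,w_i)-y_i|\le3\delta\qquad(0\le i<m).$$
Then we call $H(x_m,\cdot)$ a *forecast* of the model for that record. A word $w$ is *ambiguous* for the model if, for some $y$, two forecasts for $(w,y)$ differ by more than $\lambda$ somewhere on $U$. A shift *suits* the model if no lattice word is ambiguous. This is a measurable condition, since the ambiguous words form a $\sigma$-compact set. The *initial list* consists of the models suited by at least half of all shifts.

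Fix a model within $\delta$ of $(\psi,f(\psi,\cdot),h(\psi,\cdot))$ and call it the *true model*. For every actual record ending at time $t$, it has a forecast within $\delta$ of $h(z_t,\cdot)$.

Any two of its forecasts for one record give, through $\psi$, two sequences in $Z$ with $\Delta\le8\delta$. By (2), these forecasts differ by at most $\lambda/2+2\delta\le\lambda$ whenever $\operatorname{dist}(w,\Sigma)\ge\lambda^{qm+1}$. By (4), the true model is therefore on the initial list when $s$ is large.

*The brain.* The robot works in cycles. At the start of a cycle it chooses a shift that suits at least half of the models on the current list; one exists by Fubini's theorem. Let $\mathcal A$ be the set of listed models that this shift suits. The robot then makes $m$ arbitrary steps with $u_t\in\Lambda_t$.

At each later step it fixes, for every model of $\mathcal A$, one forecast $g$ for the latest record, if there is one. The model is *active* if $g$ exists and $B(g(u),\varepsilon/2)\subset G_t$ for some $u\in U$. The robot chooses $u_t\in\Lambda_t$ by Lemma 2, applied to the active models, or arbitrarily if there are none.

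After a success the cycle continues. After a failure the robot deletes from the list all inactive models of $\mathcal A$ and all active ones with $|g(u_t)-\sigma_{t+1}|>3\lambda$. It then starts a new cycle.

*The count.* If the true model is not in $\mathcal A$, it cannot be deleted. If it is in $\mathcal A$, its chosen forecast is within $\lambda+\delta$ of $h(z_t,\cdot)$. It is then active by (1), and its error is at most $\lambda+2\delta\le3\lambda$. So it is never deleted.

Each completed cycle deletes at least $1/10$ of $\mathcal A$, hence at least $1/20$ of the list. Each cycle contains at most $m+1$ failures. Thus, from any initial state, there are fewer than $cD^{d+q+1}$ failures, where the integer $c$ depends only on the environment.

*Removing the prior information.* Number all tuples $(d,N,k,m,s,b,c)$ by $i=1,2,\dots$. Let $R_{ij}$ be the robot above for the $i$-th tuple and $D=2^j$, $j\ge0$. If its rule cannot be carried out, it applies $u=0$. Give it the budget $\beta_{ij}=cD^{d+q+1}$.

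Run these robots in order of increasing $2^i\beta_{ij}$, replacing each one when its failures reach its budget. For fixed $i$ the budgets at least double with $j$. Hence the budgets with $2^i\beta_{ij}\le P$ sum to at most $\sum_i2^{1-i}P=2P$.

Given the environment and the actual margin $\varepsilon$, take the correct tuple $i$ and the least $D=2^j$ with $2^{-D}\le\varepsilon$. Then $D\le2\log(1/\varepsilon)$. If $\eta\le\varepsilon^{2sb}$, the robot $R_{ij}$ never exhausts its budget. So the total number of failures is at most $2^{i+1}cD^{d+q+1}$. ∎

**7°.** The exponent in Theorem 1 exceeds the best possible one by at most 1. We do not know whether this last unit can be removed.

**Theorem 2.** *Let $d\ge1$ and $n\ge q$. For every measurable robot, possibly randomized, there are an analytic environment of dimension $d$ and a constant $c>0$ with the following property. For every sufficiently small $\varepsilon$, some choice of initial state and of targets with margin $\varepsilon$ causes at least $c\log^{d+q}(1/\varepsilon)$ expected failures, with no disturbances.*

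**Proof.** Set the superfluous sensors to zero, so that $n=q$. Put $l=d+q$, $M=\mathbb R^d$, $K=[0,1]^d$, $z_0=0$, and
$$f(z,u)=(z^2,\dots,z^d,u^1),\qquad h(z,u)=u+g(z,u)\,\mathbf e,$$
where superscripts denote coordinates and $\mathbf e$ is the first basis vector. We choose $g$ at random.

*The environment.* For $D=2^j$, $j\ge1$, let $V_j$ be the space of real 1-periodic trigonometric polynomials on $\mathbb R^l$ with frequencies $D/2<|\kappa|\le D$. Give it the $L^2$ norm $\|\cdot\|$. Its dimension $\nu$ is of order $D^l$.

Define $\varphi_j(x)\in V_j$ by $\langle v,\varphi_j(x)\rangle=v(x)/\sqrt\nu$. This is a unit vector, and it is $O(D)$-Lipschitz in $x$. For unit $v$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\int_{[0,1]^l}\langle v,\varphi_j(x)\rangle^2dx=\frac1\nu,\qquad \int_U\langle v,\varphi_j(z,u)\rangle^2du\le\frac{(2D+1)^d}{\nu}=O(D^{-q}). \tag{5}$$

Take independent standard Gaussian vectors $\xi_j\in V_j$ and put
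$$g(x)=\sum_je^{-2^j}\langle\xi_j,\varphi_j(x)\rangle .$$
Almost surely $\|\xi_j\|\le2^{jl}$ for all large $j$, and then $g$ is analytic. The event $\Omega=\{\sum_j2^je^{-2^j}\|\xi_j\|\le c_0\}$ has positive probability. Choose $c_0$ so small that on $\Omega$ the series, with or without any one term, is bounded by $1/8$ and is $1/2$-Lipschitz.

*The targets.* Fix a large $j$, write $\varphi=\varphi_j$, and let $g^0$ be the series without its $j$-th term. Take independent points $u_t^*$, uniform on $[1/4,3/4]^q$. For $J=\lfloor c_1\nu\rfloor$ blocks of $d+1$ steps each, put
$$G_t=B\big(u_t^*+g^0(z_t,u_t^*)\,\mathbf e,\ e^{-2D}\big).$$
Afterwards put $G_t=\mathbb R^q$. On $\Omega$ the margin is $e^{-2D}$, by the intermediate value theorem in $u^1$.

Condition on the other $\xi_i$ and on the robot's random choices. Step $t$ reveals only $\langle\xi_j,\varphi(x_t)\rangle$, where $x_t=(z_t,u_t)$. Given the past and $u_t^*$, this quantity is Gaussian with variance $1-\|P_t\varphi(x_t)\|^2$. Here $P_t$ is the orthogonal projection onto the span of the earlier vectors $\varphi(x_{t'})$, $t'<t$.

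*One block.* Consider a block $t-d,\dots,t$, and put $x^*=(u^{*1}_{t-d},\dots,u^{*1}_{t-1},u_t^*)$. This point is independent of everything before the block. The projection $P_t-P_{t-d}$ has rank at most $d$, and $u_t^*$ is independent of it and of the other coordinates of $x^*$. So (5) gives, conditionally on the history before the block,
$$\mathbb E\|P_t\varphi(x^*)\|^2\le2^l(d+1)c_1+O(D^{-q})\le1/16$$
if $c_1$ is small. Hence $\|P_t\varphi(x^*)\|\le1/2$ with probability at least $3/4$.

Call the block *lucky* if $|x_t-x^*|\le e^{-D/2}$ and its last step succeeds. If $\|P_t\varphi(x^*)\|\le1/2$ and $|x_t-x^*|\le e^{-D/2}$, then $\sigma^1_{t+1}$ has conditional standard deviation at least $e^{-D}/2$. The last step then succeeds with probability $O(e^{-D})$. Thus each block is lucky with conditional probability at most $1/3$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely at most $J/2$ blocks are lucky for all large $j$.

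On $\Omega$, for large $j$, every successful step satisfies
$$|u_t-u_t^*|\le2(e^{-2D}+D^le^{-D})\le e^{-D/2}.$$
So a block without failures is lucky, and there are at least $J/2$ failures.

By Fubini's theorem we can fix an analytic $g$ from $\Omega$ and a sequence $(u_t^*)$ for which this holds almost surely for all large $j$. The expected number of failures is then at least $J/4$ for large $j$. Given $\varepsilon$, use the largest $D=2^j$ with $e^{-2D}\ge\varepsilon$. ∎

**8°.** We next determine how far analyticity can be relaxed. Let $(\mu_j)$ be a positive log-convex sequence. The Denjoy–Carleman class $\mathcal C$ consists of the smooth functions that satisfy, on each compact set, bounds of the form $|\partial^\alpha g|\le A^{|\alpha|+1}\alpha!\,\mu_{|\alpha|}$. Assume that $\mathcal C$ is closed under differentiation.

By the Denjoy–Carleman theorem [15], $\mathcal C$ is *quasianalytic*, meaning that its functions are determined locally by their Taylor series, if and only if
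$$\sum_j\frac{\mu_j}{(j+1)\mu_{j+1}}=\infty .$$
Otherwise it contains cutoff functions.

**Theorem 3.** *A deterministic robot intelligent in the class of all environments with $M,f,h$ of class $\mathcal C$ exists if and only if $\mathcal C$ is quasianalytic. One robot serves all quasianalytic classes.*

**Proof.** Suppose $\mathcal C$ is quasianalytic. Fix an environment and a rational margin $\varepsilon$, and apply Lemma 1 with $Z=K$. Choose $\lambda$ so that changing $u$ by $\lambda$ changes $h$ by at most $\varepsilon/8$ on $K\times U$.

Let $S$ be the set of words admitting two sequences with $\Delta=0$ and $|h(z_m,u)-h(z_m',u)|\ge\varepsilon/8$ for some $u\in U$. It is compact and null. By (3), almost every shift has no lattice word in $S$. This condition is open, so some rational shift satisfies it. By compactness there is a rational $\delta>0$ such that, for lattice words, $\Delta\le\delta$ implies $|h(z_m,u)-h(z'_m,u)|<\varepsilon/8$ for all $u\in U$.

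Partition the readings of a record into cubes of side $\delta$. There is then a finite rational table that takes $t \bmod (m+1)$, the last $m$ controls and the cube of the last $m$ readings, and returns values $\hat g(u)$, $u\in\Lambda_t$, within $\varepsilon/4$ of $h(z_t,u)$.

By (1), some $u\in\Lambda_t$ satisfies $B(\hat g(u),\varepsilon/2)\subset G_t$, and every such $u$ succeeds. A robot using this table can fail only in its first $m$ steps. There are countably many such robots altogether. Run them in turn, each until it has failed $m+1$ times, with its own $m$. The switching stops after finitely many failures.

Now suppose $\mathcal C$ is not quasianalytic. Take a 1-periodic $\chi\in\mathcal C$ equal to 0 on $[0,1/4]$ and to 1 on $[1/2,3/4]$. On the circle $\mathbb R/\mathbb Z$ put
$$f(z,u)=4z,\qquad h(z,u)=(u^1-\chi(z),0,\dots,0),\qquad G_t=B(0,1/3).$$
As $z_0$ ranges over the points with base-4 digits 0 and 2, the sequence $\chi(z_t)$ ranges over all binary sequences, and the margin is $1/3$. Choose the digits successively so that $|u_t^1-\chi(z_t)|\ge1/2$. The robot fails at every step, even if it knows $f$ and $h$. ∎

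**9°.** The robot of Theorem 1 searches a very long list. When the targets are boxes, as are the target inequalities of [1], the list can be replaced by a system of linear inequalities. The brain then runs in time polynomial in the number of digits of accuracy.

**Theorem 4.** *There is a randomized robot, given only $q$, $n$ and $\varepsilon\le1/2$, with the following property. Let each $G_t$ be a product of closed intervals with rational or infinite endpoints, written with $\ell_t$ bits. For every analytic environment there is $C$ such that, if the margin is $\varepsilon$ and $\eta\le\varepsilon^C$, then with probability at least $1-\varepsilon$:*

- *the robot fails at most $C\log^C(1/\varepsilon)$ times;*
- *at every step $t$ it uses at most $C(\log(1/\varepsilon)+\ell_t)^C$ bit operations.*

The *size* of a polynomial is the larger of its degree and the logarithm of the largest modulus of a coefficient. We write $\operatorname{poly}(L)$ for a bound of the form $cL^c$. The following lemma adapts the use of Newman's rational functions [16] in [17].

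**Lemma 3.** *For every subanalytic $A\subset I=[-1,1]^l$ there is a closed subanalytic null set $\Gamma$ with the following property. For each integer $L\ge2$ there is a polynomial $P$ of size $\operatorname{poly}(L)$ such that, at the points of $I$ at distance at least $2^{-L}$ from $\Gamma$, we have $P\ge1$ on $A$ and $P\le-1$ off $A$.*

**Proof.** By the Denef–van den Dries theorem [18], $A$ is a Boolean combination of sets $\{\tau>0\}$, where each $\tau$ is built from the coordinates by finitely many operations of two kinds. The first is substitution into a function analytic near a cube $[-1,1]^j$ and mapping that cube into $[-1,1]$. The second is truncated division, equal to $x/y$ when $|x|\le|y|$ and $y\ne0$, and to 0 otherwise.

Call a bounded subanalytic function *good* if, for some $\Gamma$ and every $L$, it is within $2^{-L}$ of a quotient $P/Q$ at the points in question. Here $P,Q$ must have size $\operatorname{poly}(L)$, and $Q\ge2^{-\operatorname{poly}(L)}$ at these points. Replacing $L$ by a multiple gives any accuracy $2^{-CL}$.

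The coordinates are good. An analytic function of good functions is good, because on a slightly larger cube it is approximated within $2^{-L}$ by a polynomial of size $O(L)$. In particular, sums and products of good functions are good.

Let $\tau$ be good, with $|\tau|\le1$. Add to $\Gamma$ the boundary of $I$, the boundary of the zero set of $\tau$, and the closure of its set of discontinuities. The minimum of $|\tau|$ over the points with $\tau\ne0$ and distance at least $\rho$ from $\Gamma$ is a positive subanalytic function of $\rho$. It is therefore at least $\rho^C$ for $\rho\le1/4$, with some integer $C$. So at the points in question, either $\tau=0$ or $|\tau|\ge\gamma=2^{-CL}$.

Let $P/Q$ approximate $\tau$ within $\gamma/4$, and put $x=(P/Q-\gamma/2)/2$. Then $\gamma/8\le|x|\le1$, and $x>0$ exactly when $\tau>0$. The polynomial
$$p(x)=\prod_{i=0}^{CL+3}(x+2^{-i})^L$$
satisfies $|p(-|x|)|\le3^{-L}p(|x|)$, since one of the ratios $\big|2^{-i}-|x|\big|/(2^{-i}+|x|)$ is at most $1/3$. Hence $p(x)/(p(x)+p(-x))$ is within $2^{-L}$ of the indicator of $\{\tau>0\}$, and its denominator is at least $2^{-\operatorname{poly}(L)}$. This indicator is therefore good.

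The truncated quotient of good functions $\tau_1,\tau_2$ is $\tau_1/\tau_2$ times the good indicator of $\{\tau_2^2>0\}\setminus\{\tau_1^2>\tau_2^2\}$. On this set $|\tau_2|\ge\gamma$, with $\gamma$ obtained as above for $\tau_2$. There we may replace $\tau_1/\tau_2$ by
$$\frac{\tau_1\tau_2}{\tau_2^2+2^{-L-1}\gamma^2}$$
with error at most $2^{-L-1}$. This expression is $2^{O(L)}$-Lipschitz in $\tau_1,\tau_2$, so the truncated quotient is good.

By induction, the indicator of $A$ is good. If $P/Q$ approximates it, then $2^{\operatorname{poly}(L)}(2P-Q)$ is the required polynomial. ∎

**Proof of Theorem 4.** We may take $\varepsilon=2^{-D}$. Keep the notation of Secs. 5° and 6°, assume $\eta\le\delta$, and enlarge $k$ so that $|h|\le k-2$ on $Z\times U$. At first suppose that the robot is given the finitely many integer constants used below.

*The sets to be learned.* For a record $(w,y)$ with $|y|\le k$, select subanalytically a sequence $(\hat z_i)\in Z^{m+1}$ minimizing
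$$\max_{0\le i<m}\{|\hat z_{i+1}-f(\hat z_i,w_i)|,\ |h(\hat z_i,w_i)-y_i|\}.$$
Put $g(w,y,u)=h(\hat z_m,u)$. Suppose the record is actual, its readings are rounded with error at most $\delta$, and $\operatorname{dist}(w,\Sigma)\ge\lambda^{qm+1}$. Then the minimum is at most $2\delta$, and (2) gives
$$|g(w,y,u)-h(z_t,u)|\le\lambda\qquad(u\in U). \tag{6}$$

After rescaling, apply Lemma 3 to the $n$ sets
$$A_i=\{(w,y,u,\theta):\ g^i(w,y,u)>\theta,\ |\theta|\le k\}.$$
The robot chooses a random shift for the control lattices. It also chooses independently shifted lattices of mesh $\delta$ for $\theta$ and for each coordinate of $y$.

The resulting points $\omega=(w,y,u,\theta)$ number $2^{O(D)}$. By (II), (4) and the argument for (3), there is $L=O(D)$ such that, with probability at least $1-\varepsilon/2$, the following two conditions hold: every such point is at distance at least $2^{1-L}$ from the exceptional sets of Lemma 3, and every lattice word is at distance at least $2\lambda^{qm+1}$ from $\Sigma$. Rounding the shifts to $O(D)$ bits at most halves these bounds.

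Assume that this event occurs. Then there are polynomials $P_i^*$ of size $\operatorname{poly}(D)$ that recognize $A_i$ at all lattice points, with $|P_i^*|\ge1$ there.

*Corrections.* The tactic contains trial polynomials $P_i$. The robot answers "$g^i>\theta$" when $P_i(\omega)>0$, except at the two extreme values of $\theta$, where the answers are known. For $u\in\Lambda_t$, bisection finds adjacent values $\theta^-<\theta^+$ with the answer "yes" at $\theta^-$ and "no" at $\theta^+$. Put $\hat g^i(u)=\theta^-$.

After playing $u_t$, the robot reads $\sigma_{t+1}$ to accuracy $\delta$. By (6), the value read is within $2\lambda$ of $g(w,y,u_t)$. If its $i$-th coordinate exceeds $\hat g^i(u_t)+4\lambda$, the answer at $\theta^+$ was false. If it is below $\hat g^i(u_t)-4\lambda$, the answer at $\theta^-$ was false. In either case the robot has a linear inequality on the coefficients that $P_i$ violates and $P_i^*$ satisfies. It makes a *correction*, namely one step of the ellipsoid method.

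All these inequalities hold on a ball of radius $2^{-\operatorname{poly}(D)}$ around $P_i^*$. The dimension of the coefficient space is $\operatorname{poly}(D)$. So there are at most $Q=\operatorname{poly}(D)$ corrections, each taking $\operatorname{poly}(D)$ bit operations [19].

Call $u\in\Lambda_t$ *wrong* if $|\hat g(u)-h(z_t,u)|>6\lambda$. Playing a wrong control always causes a correction.

*Choice of control.* By (III), every $h(z,\cdot)$ with $z\in K$ is within $\lambda$ of a polynomial map of degree $j=O(\log(1/\lambda))$. For large $s$ we can choose $O(j^{2q})$ *nodes* in $\Lambda_t$ that form a $1/(4qj^2)$-net of $U$. By Markov's inequality for derivatives, the maximum modulus on $U$ of a polynomial of degree $j$ is at most twice its maximum modulus at the nodes.

After $m$ initial steps on the lattices, the robot acts as follows.

1. By linear programming, it seeks a polynomial map $\tilde g$ of degree at most $j$ within $7\lambda$ of $\hat g$ at all nodes.
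2. It seeks $u\in U$ with $B(\tilde g(u),3\varepsilon/4)\subset G_t$, and a *candidate* $u'\in\Lambda_t$ within $2\lambda$ of $u$. This is a system of polynomial inequalities in $q$ variables, solvable in polynomial time for fixed $q$ [20].
3. If a candidate exists and $B(\hat g(u'),\varepsilon/2)\subset G_t$, it plays $u'$. Otherwise it *probes*: it plays a uniformly random point among the nodes and the candidate, if there is one.

A failure without probing means that $u'$ is wrong, so it causes a correction.

Suppose that no node is wrong. Then $\tilde g$ exists and is within $29\lambda$ of $h(z_t,\cdot)$ on $U$. By (1), a candidate exists. If the candidate is not wrong either, then $|\hat g(u')-\tilde g(u)|\le C\lambda\le\varepsilon/4$, and the robot does not probe.

Thus every probe causes a correction with conditional probability at least $1/J$, where $J=\operatorname{poly}(D)$ bounds the number of points available. By Chernoff's bound, there are more than $8J(Q+D+1)$ probes with probability at most $\varepsilon/2$. So with probability at least $1-\varepsilon$ there are at most
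$$m+Q+8J(Q+D+1)=\operatorname{poly}(D)$$
failures.

Finally, run through all tuples of constants in a fixed order. Abandon a tuple when its rule cannot be carried out, or when its failures or corrections exceed the bounds that it prescribes. Only finitely many tuples precede the correct one, and their number does not depend on $\varepsilon$. Each of them costs $\operatorname{poly}(D)$ failures and polynomial work per step. ∎

## CITED LITERATURE

1. V. A. Yakubovich, On the theory of adaptive systems, DAN, **182**, No. 3 (1968).
2. V. A. Yakubovich, DAN, **166**, No. 6 (1966).
3. D. Ho, H. M. Le, J. C. Doyle, Y. Yue, arXiv:2103.11055 (2021).
4. E. Dogariu, A. Brahmbhatt, E. Hazan, arXiv:2508.11990 (2025).
5. N. Musavi, Z. Guo, G. E. Dullerud, Y. Li, arXiv:2608.29908 (2026).
6. E. D. Sontag, SIAM J. Control Optim., **17** (1979); J. Nonlinear Sci., **12** (2002); Y. Wang, E. D. Sontag, SIAM J. Control Optim., **33** (1995).
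7. H. J. Sussmann, Math. Systems Theory, **12** (1979).
8. V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, U. Serres, preprint hal-04387614 (2024).
9. Ya. M. Barzdin, R. V. Freivald, DAN, **206** (1972); N. Littlestone, Machine Learning, **2** (1988).
10. B. Mårtensson, Systems Control Lett., **6** (1985).
11. E. Bierstone, P. D. Milman, Selecta Math., **10** (2004); arXiv:math/0108204.
12. E. Bierstone, P. D. Milman, Publ. Math. IHÉS, **67** (1988); L. van den Dries, C. Miller, Duke Math. J., **84** (1996); Y. Yomdin, G. Comte, Lecture Notes in Math., **1834** (2004).
13. A. N. Kolmogorov, V. M. Tikhomirov, Uspekhi Mat. Nauk, **14**, No. 2 (1959).
14. S. Vessella, Forum Math., **11** (1999).
15. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983, §1.3.
16. D. J. Newman, Michigan Math. J., **11** (1964).
17. R. Beigel, N. Reingold, D. Spielman, J. Comput. System Sci., **50** (1995); A. Klivans, R. O'Donnell, R. Servedio, ibid., **68** (2004).
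18. J. Denef, L. van den Dries, Ann. of Math., **128** (1988), §4.
19. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988; for the use in on-line learning, W. Maass, G. Turán, in: *Computational Learning Theory and Natural Learning Systems*, I, MIT Press, 1994.
20. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, 2006.

\* The counter and the delay line are absent from the simplest robot of [1]. Condition (1) corresponds to its assumption of an ideal control, which may now depend on the hidden state. Variable parameters ranging over a compact set can be adjoined to $z$ as constant coordinates, provided that $f$ and $h$ are analytic in them. A target on a block of several steps is covered by treating the block as one step. We do not treat goals that require planning over an unbounded horizon, and we give no effective bound for the constants $C$.
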